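\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\detp}{\operatorname{det}_{+}}
\newcommand{\elpd}{\mathrm{elpd}}
\newcommand{\loo}{\widehat{\mathrm{elpd}}_{\mathrm{LOO}}}
\newcommand{\SE}{\widehat{\mathrm{SE}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\seeapp}{\noindent\emph{Proof.} See Appendix.\medskip}

\title{Finite-sample confidence intervals for Bayesian leave-one-out cross-validation from the observed posterior}
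\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uncertainty of Bayesian leave-one-out cross-validation (LOO-CV) is usually described by a naive standard error and a normal approximation. This can fail even asymptotically when the compared models predict similarly.
We construct a confidence interval for the expected log pointwise predictive density (elpd), or for the elpd difference of two models, that is valid at every sample size $n\ge2$.
It allows arbitrary priors and strictly positive, possibly misspecified, likelihoods with finite marginal likelihoods.
The data are assumed i.i.d., with a known bound on the fourth moment of a chosen weight function. Bounded log-likelihoods need no moment bound.
The half-width is a multiple of the naive standard error plus a margin determined by the likelihoods and the observed posteriors. Stability is not assumed: a sensitive posterior gives a wide, possibly infinite, interval.
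For regular parametric models, and for a class of singular models on finite sample spaces, the margin is asymptotically negligible when the limiting score difference has positive variance, and the width is bounded in probability when the limiting predictions coincide.
The main tool is a determinant inequality for leave-one-out products.
For normal data with known variance, its continuous counterpart gives an interval for the plug-in score difference under any two priors, with constants that do not depend on the dimension.
All constants are explicit but conservative.
\end{abstract}

\section{Introduction}

Leave-one-out cross-validation (LOO-CV) estimates how well a Bayesian model predicts new data. It is normally reported with a standard error that treats the pointwise scores as independent \citep{vgg}. They are not independent, and \citet{bg} showed that no single estimator of the variance is unbiased for all problems. \citet{smv} pointed out that this leaves room for methods that use the particular model and score. They derived an unbiased variance estimator for the normal model with fixed variance, and raised the question of whether a problem-specific approach can improve calibration for more complex models.
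Calibration requires more than a variance. When two models predict similarly, the error of their LOO-CV comparison need not be close to normal at any sample size, and misspecification and small samples cause further difficulties \citep{smmv}.

Existing guarantees are mostly of two kinds. Asymptotic intervals are available for stable algorithms \citep{bayle,az}, for regular Bayesian models at the $\sqrt n$ scale \citep{kvd}, and for similar procedures through a non-normal limit law \citep{similar}. Finite-sample bounds follow from uniform stability \citep{be,bkz}, and \citet{nn} recently removed the last logarithmic factor from them. Uniform stability is a condition on every possible data set, including those for which the posterior is diffuse or multimodal. Some information about the learner is needed. For arbitrary learners, \citet{du} show that $K$-fold intervals require a multiplier of order $\sqrt K$, and they obtain an exact test by switching to ordered folds.

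We show that, for Bayesian models and the log score, the required information is contained in the posterior of the data set at hand. For i.i.d.\ data, positive likelihoods, and a moment bound that is unnecessary for bounded log-likelihoods, Theorem~\ref{thm_main} gives
\[
 \bigl|\loo-\elpd\bigr|\le \tfrac32\sqrt t\;\SE+(2+8c)\,t
\]
with probability at least $1-\alpha$. Here $\SE$ is the naive standard error, $t$ is $\log(3/\alpha)$ plus an iterated logarithm, and $c\in[0,\infty]$ is an observable measure of posterior sensitivity and score range. The estimate is the ordinary LOO-CV estimate, and the estimand is the elpd of the models fitted to all the data. Coverage does not require identifiability, log-concavity, correct specification, or any separation between the models.

The proof rests on an inequality for products. Products of sequential betting factors have expectation at most one, which gives confidence intervals for means \citep{wr}; see also \citet{loobet} for leave-one-out betting. Products of leave-one-out factors can have a much larger expectation. We show that the bound is restored when the product is replaced by a determinant that accounts for the interactions, and that this matrix may depend on the data. The inequality is modelled on the Gaussian change-of-variables formula of \citet{ramer}. We also borrow the contact-set idea from the Alexandrov--Bakelman--Pucci estimate \citep{cc}, and the idea of assigning a region of noise values to each discrete configuration from \citet{py}.

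Section~\ref{sec_setting} fixes the notation, and Section~\ref{sec_general} derives the general interval. Section~\ref{sec_normal} treats normal models with fixed variance and arbitrary priors. Section~\ref{sec_examples} studies the width of the general interval, and Section~\ref{sec_discussion} discusses its limitations.

\subsection{Problem setting}\label{sec_setting}

Let $y=(y_1,\dots,y_n)$, $n\ge2$, be i.i.d.\ observations from an unknown distribution $P$ on a space $\Y$. We write $Pf=\int f\,\mathrm dP$. Each model $k\in\{A,B\}$ has a prior $\pi_k$ and a likelihood $0<p_k(z\mid\theta)<\infty$, and we put $l_k(z,\theta)=\log p_k(z\mid\theta)$. We assume that the log marginal likelihood
\[
 F_k(z_1,\dots,z_m)=\log\int\prod_{j=1}^m p_k(z_j\mid\theta)\,\pi_k(\mathrm d\theta)
\]
is finite for all data sets of size $n-1$, $n$, and $n+1$. The posterior is $\Pi_k(\cdot\mid y)$ and the posterior predictive density is $p_k(z\mid y)$. Define
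\[
 \delta(z)=\log\frac{p_A(z\mid y)}{p_B(z\mid y)},\qquad
 \delta_i(z)=\log\frac{p_A(z\mid y_{-i})}{p_B(z\mid y_{-i})},\qquad
 L_i=\delta_i(y_i),
\]
where $y_{-i}$ omits the $i$th observation. The elpd difference, its LOO-CV estimate, and the naive variance estimate are
\begin{equation}
 \elpd=nP\delta,\qquad \loo=\sum_{i=1}^nL_i,\qquad
 \SE^2=\frac n{n-1}\sum_{i=1}^n(L_i-\bar L)^2 .
\end{equation}
We never use that $p_k(\cdot\mid\theta)$ integrates to one. The assessment of a single model is therefore the case $p_B\equiv1$. Regression with random covariates is included by letting $z$ contain the covariates.

\section{Finite-sample interval for general Bayesian models}\label{sec_general}

In this section, we construct the interval and prove its coverage. Before seeing the data, choose a weight function $w:\Y\to(0,\infty)$. Our only further assumption on the data generating mechanism is
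\begin{equation}\label{eq_moment}
 Pw^4\le1 .
\end{equation}
With $w\equiv1$ this holds for every $P$, and the resulting interval is finite whenever the log-likelihoods are bounded. For unbounded scores some assumption is unavoidable: with point priors the elpd is $n$ times a mean, for which no informative assumption-free interval exists \citep{bs}.

An \emph{edit} $e$ of $y$ deletes the observations indexed by a set $S$ and adds points $z_1,\dots,z_m\in\Y$, where $\bigl|m-|S|\bigr|\le1$ and $m+|S|>0$. Its size and its effect on the posterior are
\[
 W(e)=\sum_{i\in S}w(y_i)+\sum_{j=1}^mw(z_j),\qquad
 \KL_k(e)=\KL\bigl(\Pi_k(\cdot\mid y)\,\big\|\,\Pi_k(\cdot\mid y^e)\bigr),
\]
where $y^e$ is the edited data set. Let $g_e(\theta)=\sum_jl_k(z_j,\theta)-\sum_{i\in S}l_k(y_i,\theta)$, and let $\E_k$ denote expectation under the observed posterior $\Pi_k(\cdot\mid y)$. Bayes' formula gives
\begin{equation}\label{eq_kl}
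 \KL_k(e)=\log\E_k\exp(g_e)-\E_kg_e=F_k(y^e)-F_k(y)-\E_kg_e .
\end{equation}
We define the \emph{posterior sensitivity} by
\begin{equation}
 s_k^2=\sup_e\frac{2\KL_k(e)}{W(e)^2},\qquad s^2=s_A^2+s_B^2 .
\end{equation}
This is a version of the Kullback--Leibler case-influence diagnostic \citep{pd} that covers several cases at once. Like the local sensitivity of \citet{nrs}, it is anchored at the observed data. Finally, put
\begin{equation}\label{eq_c}
 r=s^2\sum_{i=1}^n\bigl(1+w(y_i)\bigr)^2,\qquad
 D=\max_i\sup_{z\in\Y}\frac{|\delta_i(z)-L_i|}{\max\{1,\;w(z)^4/(16n)\}},\qquad
 c=r+2D .
\end{equation}
None of these quantities involves $P$. We assume that the suprema are measurable. Any measurable upper bounds for $s$ and $D$ can be used instead, with the same proofs.

We need three lemmas. Lemma~\ref{lem_det} is the determinant inequality, Lemma~\ref{lem_bayes} verifies its hypothesis for Bayesian models, and Lemma~\ref{lem_grid} removes a tuning parameter.

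Let $y'$ be an independent copy of $y$ and let $\omega=(y,y')$. For $S\subseteq\{1,\dots,n\}$, let $\omega^S$ be obtained by exchanging $y_i$ and $y_i'$ for all $i\in S$, and let $y^S$ be its first component. The indicator vector of $S$ is $\one_S$. For a symmetric matrix $H$, let $\detp H=\det H$ if $H$ is positive definite, and $\detp H=0$ otherwise.

\begin{lemma}\label{lem_det}
Let $\mathcal G$ be a measurable set of pairs $\omega$. For $\omega\in\mathcal G$, let $d(\omega)\in[-1,1]^n$, and let $M(\omega)$ be a symmetric $n\times n$ matrix with nonnegative diagonal, both measurable. Suppose that
\begin{equation}\label{eq_interaction}
 \sum_{i\in S}\bigl(d_i(\omega)+d_i(\omega^S)\bigr)\le\tfrac12\one_S^{\top}\bigl(M(\omega)+M(\omega^S)\bigr)\one_S
\end{equation}
whenever both $\omega$ and $\omega^S$ belong to $\mathcal G$. Then
\begin{equation}
 \E\Bigl[\ind\{\omega\in\mathcal G\}\,\detp\bigl(I+\diag d(\omega)-M(\omega)\bigr)\Bigr]\le1 .
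\end{equation}
\end{lemma}
\seeapp

\begin{lemma}\label{lem_bayes}
Let $d_i(\omega)=\delta_i(y_i)-\delta_i(y_i')$ and $u_i=w(y_i)+w(y_i')$. If $s(y)$ and $s(y^S)$ are finite, then
\begin{equation}\label{eq_swap}
 \Bigl|\sum_{i\in S}\bigl(d_i(\omega)+d_i(\omega^S)\bigr)\Bigr|\le\frac{s^2(y)+s^2(y^S)}2\Bigl(\sum_{i\in S}u_i\Bigr)^2 .
\end{equation}
Moreover, for all $i$ and $z$,
\begin{equation}\label{eq_delete}
 |\delta_i(z)-\delta(z)|\le\tfrac12s^2(y)\bigl(w(z)+w(y_i)\bigr)^2 .
\end{equation}
\end{lemma}
\seeapp

For $0<\alpha<1$ and $\sigma,c\ge0$, define
\begin{equation}\label{eq_h}
 h_\alpha(\sigma,c)=\tfrac32\sqrt t\,\sigma+(2+8c)\,t,\qquad
 t=\log\frac3\alpha+2\log\log_2(4+2\sigma+8c).
\end{equation}
When $c=\infty$, the interval is the whole line and is counted as covering.

\begin{lemma}\label{lem_grid}
Let $X$, $\sigma\in[0,\infty)$, and $c\in[0,\infty]$ be random variables such that, for all fixed $\lambda,t>0$,
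\begin{equation}\label{eq_fixed}
 \Pr\Bigl(\lambda c<1\ \text{ and }\ (1-\lambda c)|X|>\frac t\lambda+\frac{\lambda\sigma^2}2+2c\Bigr)\le3e^{-t}.
\end{equation}
Then $\Pr\bigl(|X|>h_\alpha(\sigma,c)\bigr)\le\alpha$.
\end{lemma}
\seeapp

\begin{theorem}\label{thm_main}
Let the data and the models be as in Section~\ref{sec_setting}, and assume Equation~\eqref{eq_moment}. Then Equation~\eqref{eq_fixed} holds with $X=\loo-\elpd$, $\sigma=\SE$, and $c$ from Equation~\eqref{eq_c}. In particular,
\begin{equation}
 \Pr\Bigl(\bigl|\loo-\elpd\bigr|\le h_\alpha\bigl(\SE,c\bigr)\Bigr)\ge1-\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\lambda,t>0$. Let $\Y_0=\{z:w(z)^4\le16n\}$ and $Q=P(\cdot\mid\Y_0)$. Markov's inequality gives $P(\Y_0)^n\ge(1-\frac1{16n})^n\ge\frac{15}{16}$. Conditioning on a sublevel set of $w$ cannot increase the mean of $w^4$, so $Qw^4\le1$. Hence, under both $P$ and $Q$, the mean of $(w(\cdot)+w(y_i))^2$ is at most $(1+w(y_i))^2$. By Equation~\eqref{eq_delete},
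\begin{equation}\label{eq_shift}
 \sum_iP|\delta_i-\delta|\le\frac r2,\qquad \sum_iQ|\delta_i-\delta|\le\frac r2 .
\end{equation}
If $c<\infty$, the definition of $D$ and Equation~\eqref{eq_shift} show that $\delta_i$ and $\delta$ are integrable. Put $\xi_i=L_i-Q\delta_i$, so that $|\xi_i|\le D$, and put $T=|\sum_i\xi_i|$.

\emph{Step 1: a product with bounded expectation.}
Fix a sign $\epsilon=\pm1$, and let $\mathcal G=\{\lambda c(y)<1,\ y'\in\Y_0^n\}$. On $\mathcal G$ we have $|\lambda d_i|\le\lambda D<1/2$. The vector $u$ is unchanged by swaps. By Equation~\eqref{eq_swap}, Lemma~\ref{lem_det} therefore applies to the vector $\epsilon\lambda d$ and the matrix $M=\lambda s^2(y)uu^\top$.

Write $a_i=1+\epsilon\lambda d_i>0$ and $H=\diag a-M$. As $M$ has rank at most one, $H$ has at most one nonpositive eigenvalue. Thus
\[
 \detp H\ge\det H=\prod_ia_i-\lambda s^2\sum_iu_i^2\prod_{j\ne i}a_j .
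\]
Given $y$, the pair $(a_i,u_i)$ depends only on $y_i'$. The mean of the right-hand side under $y'\sim Q^n$ is therefore
\[
 \prod_i(1+\epsilon\lambda\xi_i)\Bigl(1-\lambda s^2\sum_i\frac{Qu_i^2}{1+\epsilon\lambda\xi_i}\Bigr)
 \ge(1-q)\prod_i(1+\epsilon\lambda\xi_i),\qquad q=\frac{\lambda r}{1-\lambda D}<1 .
\]
It follows that
\begin{equation}\label{eq_evalue}
 \E\Bigl[\ind\{\lambda c<1\}(1-q)\prod_i(1+\epsilon\lambda\xi_i)\Bigr]\le P(\Y_0)^{-n}\le\frac{16}{15}.
\end{equation}
Outside an event of probability at most $\frac{32}{15}e^{-t}\le3e^{-t}$, the integrand is at most $e^t$ for both signs. From now on we work outside that event and assume $\lambda c<1$. We use
\begin{equation}\label{eq_log}
 \log(1+x)\ge x-\frac{x^2}{2(1-x_0)}\qquad(|x|\le x_0<1)
\end{equation}
and $-\log(1-q)\le q/(1-q)$ to obtain
\begin{equation}\label{eq_T}
 \lambda T\le t+\frac{\lambda^2\|\xi\|^2}{2(1-\lambda D)}+\frac q{1-q}.
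\end{equation}

\emph{Step 2: the naive standard error.}
We have $\xi_i=(L_i-Q\delta)-Q(\delta_i-\delta)$. Centring a vector does not increase its norm, so Equation~\eqref{eq_shift} gives $\|\xi-\bar\xi\one\|\le\SE+r/2$. Also $n\bar\xi^2\le DT$. Hence $\|\xi\|^2\le(\SE+r/2)^2+DT$.

Let $\eta=\lambda r/(1-2\lambda D)$. Then $\lambda r\le q\le\eta<1$ and $(1-2\lambda D)(1-\eta)=1-\lambda c$. Multiplying Equation~\eqref{eq_T} by $(1-\lambda D)/\lambda$ and collecting the terms in $T$ gives
\[
 (1-2\lambda D)T\le\frac t\lambda+\frac\lambda2\Bigl(\SE+\frac r2\Bigr)^2+\frac r{1-\eta}.
\]
By the Cauchy--Schwarz inequality, $(\SE+r/2)^2\le\SE^2/(1-\eta)+r^2/(4\eta)$, where the last term is omitted if $r=0$. Multiplying the preceding display by $1-\eta$ now yields
\begin{equation}\label{eq_T2}
 (1-\lambda c)T\le\frac t\lambda+\frac\lambda2\SE^2+\frac98r .
\end{equation}

\emph{Step 3: the estimand.} Write
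\[
 \loo-\elpd=\sum_i\xi_i+\sum_i(Q\delta_i-P\delta_i)+\sum_iP(\delta_i-\delta).
\]
Here $P\delta_i-Q\delta_i=\int_{\Y\setminus\Y_0}(\delta_i-Q\delta_i)\,\mathrm dP$. Outside $\Y_0$ the integrand is at most $2Dw^4/(16n)$ in absolute value. The second sum is thus at most $D/8$ in absolute value, and the third is at most $r/2$. Since $\frac98r+\frac12r+\frac18D\le2c$, Equation~\eqref{eq_T2} proves Equation~\eqref{eq_fixed}. Lemma~\ref{lem_grid} gives the interval.
\end{proof}

\begin{remark}
The bound on $|X|$ in Equation~\eqref{eq_fixed} has a minimum over $\lambda$ of at most $\sqrt{2t}\,\SE+4(t+1)c$. Its leading term is that of the empirical Bernstein bound for independent terms \citep{mp}. The factor $3/2$ and the iterated logarithm in Equation~\eqref{eq_h} pay for choosing $\lambda$ after seeing the data.
\end{remark}

\begin{remark}
Lemma~\ref{lem_det} is not specific to Bayesian models. Consider a loss in $[0,1]$ that changes by at most $\gamma$ when one training point is replaced. Then $|d_i(\omega)+d_i(\omega^S)|\le2\gamma|S|$ for $i\in S$, and Step~1 applies with $Q=P$, $M=2\lambda\gamma\one\one^\top$, $D=1$, and $r=2n\gamma$. It gives $T=O(\sqrt{nt}+n\gamma t)$ for $t\ge1$, which is the logarithm-free rate due to \citet{nn}.
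\end{remark}

\section{Interval for normal models with fixed variance}\label{sec_normal}

The margin $r$ is at least twice the sum of the $n$ case-deletion divergences, so it typically grows with the number of parameters. In this section, we avoid that growth by assuming normal data with known variance, scaled to one. The result concerns the plug-in predictive score and Stein's estimate of it, in place of the elpd and LOO-CV.

Let $y\sim\mathrm N(\mu,I_n)$ with an arbitrary $\mu\in\mathbb R^n$. Model $k$ states that $y\mid\theta\sim\mathrm N(\theta,I_n)$ and $\theta\sim\pi_k$, where $\pi_k$ is any probability distribution on $\mathbb R^n$. This includes nonlinear and hierarchical regression with fixed covariates, and $\mu$ need not lie in the support of either prior. Let $m_k$ and $C_k$ be the posterior mean and covariance, and put
\[
 \kappa=\max_{k}\,\sup_{v\ne0}\frac{2\log\E_k\exp\{v^\top(\theta-m_k)\}}{\|v\|^2}.
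\]
This sub-Gaussian constant of the observed posteriors is finite, because $\E_k\exp(\|\theta-y\|^2/2)<\infty$. If both priors are log-concave, every exponential tilt of either posterior has covariance at most $I$ \citep{bl}, so $\kappa\le1$.

The difference in expected log score between the predictions $\mathrm N(m_A,I)$ and $\mathrm N(m_B,I)$, and its estimate according to \citet{stein}, are
\begin{align*}
 \Delta&=\tfrac12\|\mu-m_B\|^2-\tfrac12\|\mu-m_A\|^2,\\
 \widehat\Delta&=\tfrac12\|y-m_B\|^2-\tfrac12\|y-m_A\|^2-\tr(C_A-C_B).
\end{align*}
The second-order Stein formula of \citet{bz} provides the unbiased estimator
\[
 \widehat V=\|m_A-m_B\|^2+\|C_A-C_B\|_F^2
\]
of $\E(\widehat\Delta-\Delta)^2$. Confidence bounds for $\Delta$ were developed by \citet{tdb}, mainly for affine estimators. We show that $\widehat V$ gives exponential tail bounds for all priors.

\begin{theorem}\label{thm_normal}
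In the setting of this section, for all fixed $\lambda,t>0$,
\[
 \Pr\Bigl(\lambda\kappa<1\ \text{ and }\ |\widehat\Delta-\Delta|>\frac t\lambda+\frac{\lambda\widehat V}{2(1-\lambda\kappa)}\Bigr)\le2e^{-t}.
\]
In particular, $\widehat\Delta\pm h_\alpha(\widehat V^{1/2},\kappa)$ covers $\Delta$ with probability at least $1-\alpha$.
\end{theorem}

\begin{proof}
The log Bayes factor $F(y)$ of $A$ against $B$ is smooth, with gradient $f=m_A-m_B$ and Hessian $G=C_A-C_B$. We have $\widehat\Delta-\Delta=f^\top(y-\mu)-\tr G$. The definition of $\kappa$ for model $A$ and Jensen's inequality for model $B$ give
\[
 F(y+v)-F(y)-v^\top f(y)=\log\E_Ae^{v^\top(\theta-m_A)}-\log\E_Be^{v^\top(\theta-m_B)}\le\tfrac12\kappa(y)\|v\|^2 .
\]
Let $y\ne\tilde y$ both lie in $\mathcal C=\{\lambda\kappa<1\}$. Adding this inequality at $y$ and at $\tilde y$ shows that
\[
 \lambda(\tilde y-y)^\top\bigl(f(\tilde y)-f(y)\bigr)<\|\tilde y-y\|^2 .
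\]
Thus $y\mapsto y-\lambda f(y)$ is injective on $\mathcal C$. Since $0\preceq C_k\preceq\kappa I$, the eigenvalues of $G$ lie in $[-\kappa,\kappa]$, and the Jacobian $\det(I-\lambda G)$ is positive on $\mathcal C$. Integrate the $\mathrm N(\mu,I)$ density over the image of $\mathcal C$ and change variables. This gives
\[
 \E\Bigl[\ind\{y\in\mathcal C\}\det(I-\lambda G)\exp\bigl\{\lambda f^\top(y-\mu)-\tfrac12\lambda^2\|f\|^2\bigr\}\Bigr]\le1 .
\]
By Equation~\eqref{eq_log}, the logarithm of the integrand on $\mathcal C$ is at least $\lambda(\widehat\Delta-\Delta)-\lambda^2\widehat V/\{2(1-\lambda\kappa)\}$. Markov's inequality bounds the upper tail, and exchanging the models bounds the lower tail. The resulting inequality implies Equation~\eqref{eq_fixed} with $\sigma^2=\widehat V$ and $c=\kappa$, so Lemma~\ref{lem_grid} applies.
\end{proof}

\section{Analytic examples}\label{sec_examples}

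Here we return to Theorem~\ref{thm_main} and examine the width of its interval. We first bound the sensitivity by a single posterior expectation. We then consider three cases: regular models, singular models, and the normal model of \citet{smv}.

\begin{lemma}\label{lem_orlicz}
Suppose that $|l_k(z,\theta)-l_k(z,\theta_0)|\le\rho(\theta)w(z)$ for some $\theta_0$ and all $z$ and $\theta$. If $\E_k\exp(\rho^2/\beta^2)\le2$, then $s_k^2\le4\beta^2$. The choices of $\theta_0$, $\rho$, and $\beta>0$ may depend on the data.
\end{lemma}
\seeapp

In the following two conditions, the model index is omitted, $C$ is a constant, and $P$ and the models do not change with $n$.
\begin{enumerate}
\item[(R)] \emph{Regular, possibly misspecified.} The parameter space is a compact convex subset of a Euclidean space, and the prior density is bounded away from zero and infinity. The function $l(z,\cdot)$ is twice continuously differentiable, and it and its first two derivatives are bounded by $Cw(z)$. The function $\theta\mapsto Pl(\cdot,\theta)$ has a unique maximiser $\theta^*$, which is an interior point with nonsingular Hessian.
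\item[(S)] \emph{Well specified, possibly singular.} The space $\Y$ is finite, $w\equiv1$, and the prior is proper. The likelihoods are probability mass functions bounded away from zero, and $P=p(\cdot\mid\theta^*)$ for some $\theta^*$. With $\rho(\theta)=\max_z|l(z,\theta)-l(z,\theta^*)|$, the prior satisfies
\begin{equation}\label{eq_doubling}
 0<\pi(\rho\le2\varepsilon)\le C\pi(\rho\le\varepsilon)\qquad\text{for all }\varepsilon>0 .
\end{equation}
\end{enumerate}
Condition (S) does not require identifiability. Equation~\eqref{eq_doubling} holds when $\pi(\rho\le\varepsilon)$ has exact order $\varepsilon^a\log^b(1/\varepsilon)$ as $\varepsilon\to0$, which is the form found in singular learning theory \citep{watanabe}.

\begin{proposition}\label{prop_width}
Assume Equation~\eqref{eq_moment}, and let each model satisfy (R) or (S). Put $\delta^*(z)=l_A(z,\theta_A^*)-l_B(z,\theta_B^*)$ and fix $\alpha$. Then $r=O_p(1)$ as $n\to\infty$, and the following hold.
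\begin{enumerate}
\item[(i)] If $\delta^*\equiv0$, then $h_\alpha(\SE,c)=O_p(1)$.
\item[(ii)] If $\sigma_*^2=\Var\delta^*(y_1)>0$, then $\SE/\sqrt n\to\sigma_*$ in probability, $c=O_p(n^{1/4})$, and $h_\alpha(\SE,c)=(\frac32+o_p(1))\sqrt t\,\SE$ with $t=O_p(\log\log n)$.
\end{enumerate}
\end{proposition}
\seeapp

The same interval thus has bounded width for models with the same limiting predictions, and is governed by the naive standard error in case (ii). The user does not need to know which case holds.

Finally, let model $A$ be $y_i\mid\theta\sim\mathrm N(\theta,\sigma_{\mathrm m}^2)$ with $\theta\sim\mathrm N(0,\sigma_0^2)$. Let $m$ and $\tau$ be the posterior mean and precision, and let $m'$ and $\tau'$ be their values after an edit. Then
\[
 2\KL_A(e)=\frac{\tau'}\tau-1-\log\frac{\tau'}\tau+\tau'(m'-m)^2,\qquad
 \tau'(m'-m)=\frac{\sum_j(z_j-m)-\sum_{i\in S}(y_i-m)}{\sigma_{\mathrm m}^2}.
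\]
We have $|\tau'/\tau-1|\le1/n$ and $\tau'\ge(n-1)/\sigma_{\mathrm m}^2$. As $x-\log(1+x)\le x^2$ for $|x|\le1/2$, it follows that
\[
 s_A^2\le\frac1{n-1}\sup_z\frac{(1+|z-m|/\sigma_{\mathrm m})^2}{w(z)^2}.
\]
Given a known bound on the fourth moment of the data, we may take $w(z)$ proportional to $1+|z|$. If $B$ is another such model, a fixed normal density, or $p_B\equiv1$, then $r=O_p(1)$. Also $D$ is finite, because $\delta_i$ is quadratic.

This model also shows why an additive margin is needed. Let $\sigma_{\mathrm m}=1$, let both $P$ and model $B$ be $\mathrm N(0,1)$, and put $Z=\sqrt n\,\bar y\sim\mathrm N(0,1)$. With $v=(n-1+\sigma_0^{-2})^{-1}$ and $m_i=v(n\bar y-y_i)$,
\[
 \delta_i(z)=zm_i-\frac{m_i^2}2+\frac{v(z-m_i)^2}{2(1+v)}-\frac12\log(1+v),
\]
and $\delta$ has the same form. The law of large numbers gives, up to $o_p(1)$ terms,
\[
 \loo=\tfrac12Z^2-1,\qquad \elpd=-\tfrac12Z^2,\qquad \SE=|Z| .
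\]
The limiting probability that $\loo\pm K\,\SE$ misses the elpd is therefore at least $\Pr(|Z|<1/(K+1))$. Without a margin, the multiplier would have to grow like $1/\alpha$, rather than like $\sqrt{\log(1/\alpha)}$.

\section{Discussion}\label{sec_discussion}

\citet{smv} proposed using the structure of the model and the score to assess the uncertainty of LOO-CV. We have shown that the structure shared by Bayesian models under the log score is enough for finite-sample coverage, given i.i.d.\ data, positive likelihoods, and the moment bound~\eqref{eq_moment}. All the folds are differences of one function, the log marginal likelihood. Their interactions are therefore combinations of divergences from the observed posterior, and the determinant inequality converts a bound on these divergences into a confidence statement.

The results have several limitations. The constants are conservative: at $\alpha=0.05$ the multiplier of the standard error in Equation~\eqref{eq_h} is at least $3.5$, and the margin can dominate at moderate sample sizes. Coverage requires exact LOO-CV values and valid upper bounds for $s$ and $D$, so Monte Carlo error must be controlled separately. The margin in Theorem~\ref{thm_main} typically grows with the effective number of parameters. Theorem~\ref{thm_normal} replaces it by a sub-Gaussian constant, but only for normal data with known variance and the plug-in score.

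We have applied Lemma~\ref{lem_det} only with matrices of rank one, although it allows any rank and off-diagonal entries of either sign. Whether this freedom gives a distribution-free LOO-CV interval with the dimension dependence of Theorem~\ref{thm_normal} remains open.

\appendix
\section{Proofs for the lemmas and the proposition}

This appendix contains the deferred proofs, in the order of the statements.

\subsection{Proof of Lemma~\ref{lem_det}}

We realise the determinants as the volumes of disjoint subsets of a cube.

\begin{proof}
Fix $\omega$. For $x\in\{-1,1\}^n$, let $\omega_x=\omega^{\{i:x_i=-1\}}$. When $\omega_x\in\mathcal G$, write $d(x)$ and $M(x)$ for the values at $\omega_x$, and put $H(x)=I+\diag d(x)-M(x)$. Let $\mathcal X$ be the set of $x$ for which $\omega_x\in\mathcal G$ and $H(x)$ is positive definite. Each map $\omega\mapsto\omega_x$ preserves the distribution of $\omega$. It therefore suffices to prove the deterministic inequality
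\begin{equation}\label{eq_packing}
 \sum_{x\in\mathcal X}\det H(x)\le2^n .
\end{equation}

For a positive definite $H$, consider the points $\zeta\in\mathbb R^n$ that are strictly closer to $0$ than to any other point of $\mathbb Z^n$ in the norm $(\zeta^\top H\zeta)^{1/2}$. The integer translates of this Voronoi cell are disjoint and cover $\mathbb R^n$ up to a null set, so the cell has volume one. Its image under $H$ is
\[
 V(H)=\bigl\{v\in\mathbb R^n:\ b^\top v<\tfrac12b^\top Hb\ \text{ for all }b\in\mathbb Z^n\setminus\{0\}\bigr\},
\]
which has volume $\det H$. For $x\in\mathcal X$, let $K(x)$ be the set of $U\in\mathbb R^n$ such that
\[
 x_iU_i=v_i+\tfrac12\bigl(d_i(x)-1\bigr),\qquad i=1,\dots,n,
\]
for some $v\in V(H(x))$. This set is obtained by a translation and coordinate reflections, so its volume is $\det H(x)$.

Taking $b$ to be plus or minus the $i$th unit vector gives $|v_i|<\frac12H_{ii}(x)\le\frac12(1+d_i(x))$. Hence $-1<x_iU_i<d_i(x)\le1$, and $K(x)\subseteq[-1,1]^n$. Taking $b=\one_S$ for a nonempty $S$ gives, for all $U\in K(x)$,
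\begin{equation}\label{eq_cell}
 \sum_{i\in S}x_iU_i<\sum_{i\in S}d_i(x)-\tfrac12\one_S^\top M(x)\one_S .
\end{equation}

Suppose that $U\in K(x)\cap K(x')$ with $x\ne x'$. Let $S=\{i:x_i\ne x_i'\}$, so that $\omega_{x'}=(\omega_x)^S$. Add Equation~\eqref{eq_cell} for $x$ and for $x'$. The left-hand sides cancel, while the sum of the right-hand sides is at most zero by Equation~\eqref{eq_interaction}. This contradicts the strict inequality. The sets $K(x)$ are thus disjoint subsets of $[-1,1]^n$, which proves Equation~\eqref{eq_packing}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_bayes}}

\begin{proof}
We may assume $s(y)<\infty$. Every $\KL_k(e)$ is then finite, so every $g_e$ is integrable under the observed posterior. Put $F=F_A-F_B$. Since $\log p_k(z\mid y_{-i})=F_k(y_{-i},z)-F_k(y_{-i})$, we have $d_i(\omega)=F(y)-F(y^{\{i\}})$. Define
\[
 J_k(\omega)=F_k(y^S)-F_k(y)-\sum_{i\in S}\bigl(F_k(y^{\{i\}})-F_k(y)\bigr),\qquad J=J_A-J_B .
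\]
Then $J(\omega)=F(y^S)-F(y)+\sum_{i\in S}d_i(\omega)$. Swapping twice restores $y$, so
\begin{equation}\label{eq_J}
 J(\omega)+J(\omega^S)=\sum_{i\in S}\bigl(d_i(\omega)+d_i(\omega^S)\bigr).
\end{equation}
For nonempty $S$, let $e_S$ be the edit that replaces $y_i$ by $y_i'$ for all $i\in S$. We have $g_{e_S}=\sum_{i\in S}g_{e_{\{i\}}}$. The posterior means in Equation~\eqref{eq_kl} therefore cancel, and
\[
 J_k(\omega)=\KL_k(e_S)-\sum_{i\in S}\KL_k(e_{\{i\}}).
\]
Both terms on the right lie between $0$ and $\frac12s_k^2(y)(\sum_{i\in S}u_i)^2$. Hence $|J(\omega)|\le\frac12s^2(y)(\sum_{i\in S}u_i)^2$. The same bound holds at $\omega^S$ with $s^2(y^S)$, and Equation~\eqref{eq_J} gives Equation~\eqref{eq_swap}.

Next, let the edit $e_+$ add $z$, let $e_-$ delete $y_i$, and let $e_\pm$ do both. Equation~\eqref{eq_kl} gives
\[
 \log p_k(z\mid y)-\log p_k(z\mid y_{-i})=\bigl(\KL_k(e_+)+\KL_k(e_-)\bigr)-\KL_k(e_\pm).
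\]
Both terms on the right lie between $0$ and $\frac12s_k^2(w(z)+w(y_i))^2$. Adding the bounds for the two models proves Equation~\eqref{eq_delete}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_grid}}

\begin{proof}
Apply Equation~\eqref{eq_fixed} with $\lambda_j=2^{-j}$ and $t_j=\log\{3j(j+1)/\alpha\}$ for $j=1,2,\dots$. The exceptional events have total probability at most $\alpha$. Suppose that none of them occurs and that $c<\infty$.

Let $t$ be as in Equation~\eqref{eq_h}, so that $t>2$. Put $x_0=1+2c+\sigma/(2\sqrt t)$, and choose $j\ge1$ with $x_0<2^j\le2x_0$. Then $j+1\le\log_2(4+2\sigma+8c)$, so $t_j\le t$. With $g=2^j-c>0$, the inequality for this $j$ implies
\[
 |X|\le tg+\frac{\sigma^2}{2g}+2(t+1)c+\frac{(t+2)c^2}g .
\]
We have $g\ge c$ and $\sigma/(2\sqrt t)\le g\le2+3c+\sigma/\sqrt t$. The function $tg+\sigma^2/(2g)$ is convex in $g$. Checking the two endpoints shows that it is at most $\frac32\sqrt t\,\sigma+(2+3c)t$; for $\sigma=0$ this is immediate. Therefore
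\[
 |X|\le\tfrac32\sqrt t\,\sigma+2t+(6t+4)c\le h_\alpha(\sigma,c).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem_orlicz}}

\begin{proof}
Let $e$ be an edit of size $W$, so that $|g_e(\theta)-g_e(\theta_0)|\le W\rho(\theta)$. Let $\theta$ and $\theta'$ be independent posterior draws. Equation~\eqref{eq_kl}, Jensen's inequality, symmetry, and the convexity of $\cosh$ give
\[
 \exp\KL_k(e)\le\E_k\cosh\bigl(g_e(\theta)-g_e(\theta')\bigr)\le\E_k\cosh(2W\rho).
\]
The hypothesis implies $\E_k\rho^{2j}\le j!\,\beta^{2j}$ for all $j\ge0$. Since $j!/(2j)!\le1/(2^jj!)$, expanding $\cosh$ bounds the right-hand side by $\exp(2W^2\beta^2)$. Thus $2\KL_k(e)/W^2\le4\beta^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_width}}

\begin{proof}
Consider one model. Under (R), put $\rho(\theta)=C\|\theta-\theta^*\|$. Equation~\eqref{eq_doubling} then holds, possibly with a larger constant, by convexity of the parameter space and the bounds on the prior density. Under either condition, $|l(z,\theta)-l(z,\theta^*)|\le\rho(\theta)w(z)$. Let
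\[
 K_n(\theta)=\frac1n\sum_i\bigl(l(y_i,\theta^*)-l(y_i,\theta)\bigr),\qquad K(\theta)=\E K_n(\theta).
\]
The function $K$ is bounded above and below by positive multiples of $\rho^2$. Under (R) this follows from Taylor's theorem and compactness. Under (S) it follows from Pinsker's inequality and the $\chi^2$ bound on the divergence, since the probabilities are bounded away from zero.

Furthermore, uniformly in $\theta$,
\[
 |K_n-K|\le O_p(n^{-1/2})\rho+o_p(1)\rho^2 .
\]
Under (R), expand $K_n-K$ at $\theta^*$. Its gradient there is $O_p(n^{-1/2})$, and its Hessian tends to zero uniformly by the uniform law of large numbers. Under (S), the difference is at most $\rho$ times the $\ell_1$ distance between the empirical distribution and $P$.

Hence there are constants $0<\gamma<\Gamma$ and variables $R_n=O_p(1)$ such that, with probability tending to one,
\[
 \gamma n\rho^2-R_n\le nK_n\le\Gamma n\rho^2+R_n\qquad\text{for all }\theta .
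\]
The posterior is proportional to $e^{-nK_n}\pi$. Splitting the parameter space according to $2^j<\sqrt n\rho\le2^{j+1}$ and using Equation~\eqref{eq_doubling} gives
\[
 \E_ke^{\gamma n\rho^2/2}\le e^{2R_n+\Gamma}\,\frac{\int e^{-\gamma n\rho^2/2}\,\mathrm d\pi}{\pi(\rho\le n^{-1/2})}
 \le e^{2R_n+\Gamma}\Bigl(1+\sum_{j\ge0}C^{j+1}e^{-\gamma4^j/2}\Bigr)=O_p(1).
\]
Call the left-hand side $Z_n$. By Jensen's inequality, the hypothesis of Lemma~\ref{lem_orlicz} holds with $\beta_k^2=2\max\{1,\log_2Z_n\}/(\gamma n)$. Thus $\beta_k^2$ and $s^2$ are $O_p(1/n)$, and $r=O_p(1)$.

Applying Equation~\eqref{eq_kl} to the edit that adds $z$, and using $\E_k\rho\le\beta_k$, gives
\[
 |\log p_k(z\mid y)-l_k(z,\theta_k^*)|\le\beta_kw(z)+\tfrac12s_k^2w(z)^2 .
\]
Together with Equation~\eqref{eq_delete}, this yields
\begin{equation}\label{eq_limit}
 |\delta_i(z)-\delta^*(z)|\le(\beta_A+\beta_B)w(z)+s^2\bigl(w(z)+w(y_i)\bigr)^2 .
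\end{equation}
Since $\sum_iw(y_i)^4=O_p(n)$, we obtain $\sum_i(L_i-\delta^*(y_i))^2=O_p(1)$. Therefore $\SE=O_p(1)$ in case (i), and $\SE/\sqrt n\to\sigma_*$ in probability in case (ii).

Finally, $\max_iw(y_i)=O_p(n^{1/4})$, and $w^j/\max\{1,w^4/(16n)\}\le(2n^{1/4})^j$ for $j=1,2$. Equation~\eqref{eq_limit} then gives $D=O_p(n^{-1/4})$ in case (i). In case (ii) it gives $D=O_p(n^{1/4})$, because $|\delta^*|$ is bounded by a multiple of $w$. Substituting these orders into Equation~\eqref{eq_h} proves both claims.
\end{proof}

\end{document}
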